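# One Identity, One Line, One Sphere: Short Proofs of the Main Yat-Kernel Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Yat kernel section is a ratio of two quadratics. Can its theory be derived from little more than this fact? We give shorter proofs, at full strength, of Bouhsine's three main theorems comparing the Yat and inverse-multiquadric (IMQ) kernels. All four high-dimensional covariance limits follow from one reciprocal identity used twice, with no tail bound, central limit theorem, or uniform-integrability argument. The three-atom lower bound follows from counting denominators on one line. This replaces an irreducibility lemma and seven cases, and it lets each atom have its own regularization. The coefficient-budget bound follows from one mean-value inequality in four dimensions. We also prove fixed-kernel universality directly, treating positive and zero bias together.

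## 1 Introduction

A radial unit measures distance from a center, and a ridge unit measures alignment with a direction. Bouhsine [1, 2] combined the two in the *Yat kernel*

$$
k_{b,\varepsilon}(w,x)=(w^\top x+b)^2\,h_\varepsilon(x,w),
\qquad
h_\varepsilon(x,w)=\frac1{\|x-w\|^2+\varepsilon},
$$

where $b\ge0$, $\varepsilon>0$, and $h_\varepsilon$ is the IMQ kernel. The paper [1] establishes universality and designates three further results as its main theorems. They concern activation covariance, exact IMQ recovery, and quadratic approximation. We reprove all four statements under their original numbers, without invoking any result of [1].

The first question is how to control the denominator at a random input. A Gaussian input can fall close to a center, and [1] handles this event with a noncentral chi-square tail bound. It then obtains limits in distribution and upgrades them to limits of moments. We work in $L^p$ throughout and use

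$$
q=1+u+u^2q,\qquad q=\frac1{1-u}. \tag{1}
$$

Inserting a trivial bound for $q$ on the right bounds all moments of $q$. Inserting those moment bounds gives the required expansion.

The second question is why two Yat atoms cannot equal an IMQ section with nonzero center. The proof in [1] uses irreducible quadrics and three cases for $d\ge2$, and poles and four cases for $d=1$. We restrict to the line through the origin and the target center. On this line no denominator can occur exactly once. Since the relation has at most three terms, all denominators coincide, and a scalar quadratic identity remains.

The third question is how large an IMQ section can be on average over a sphere. Following [1], we use superharmonicity. Exchanging the radius of the sphere with the norm of the section's center turns the desired estimate into the mean-value inequality itself.

**Contributions.**

1. *Covariance needs one identity.* Both input laws and both kernels are handled together, with an error rate uniform in the centers (Section 3).
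2. *Minimality needs one line.* One argument covers every dimension and every arrangement of centers, without assuming shared regularization (Section 4).
3. *The budget needs one mean value.* The bound keeps its constants, while the radial differential inequality and the separate endpoint case disappear (Section 4).

## 2 What Moments Determine: Fixed-Kernel Universality

**Notation.** We write $\mathcal H_k$ for the reproducing kernel Hilbert space (RKHS) of a positive semidefinite (PSD) kernel $k$, and $k\preceq k'$ when $k'-k$ is PSD. For $w\in\mathbb R^d$ and any real $b$, a *Yat atom* is
$$g_\varepsilon(x;w,b)=(w^\top x+b)^2h_\varepsilon(x,w).$$

**Proposition 1 (Validity and universality).** *Let $b\ge0$ and $\varepsilon>0$.*

*(i) The kernel $k=k_{b,\varepsilon}$ is continuous, symmetric, and PSD on $\mathbb R^d$, hence Mercer on compact sets, and $b^2h_\varepsilon\preceq k$. If $b>0$, then $\mathcal H_{h_\varepsilon}\subseteq\mathcal H_k$ and $\|f\|_{\mathcal H_k}\le b^{-1}\|f\|_{\mathcal H_{h_\varepsilon}}$.*

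*(ii) On a nonempty compact $\mathcal X\subset\mathbb R^d$, the kernel is universal exactly when $b>0$ or $0\notin\mathcal X$. In that case its mean embedding is injective on finite signed Borel measures, its Gram matrices at distinct points of $\mathcal X$ are positive definite, and its maximum mean discrepancy (MMD) metrizes weak convergence of probability measures on $\mathcal X$.*

Appendix B derives both parts from one sum-of-squares formula. Unlike the proof in [1], it does not assume IMQ universality or a product theorem for RKHSs.

## 3 What One Identity Controls: Activation Covariance

In high dimension, each centered and rescaled activation is close in $L^2$ to a polynomial of degree at most two. The limits below come from the covariances of those polynomials.

**Theorem 1 (Gaussian and spherical covariance limits).** *Fix $m\ge1$, $b\ge0$, and $\varepsilon>0$. For $d\ge m$, take unit vectors $w_{1,d},\dots,w_{m,d}\in\mathbb R^d$ with Gram matrices $C_d\to C$. Given a random input $x_d$, set*
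$$
H_d=\bigl(h_\varepsilon(x_d,w_{j,d})\bigr)_{j=1}^m,\qquad
Y_d=\bigl(k_{b,\varepsilon}(w_{j,d},x_d)\bigr)_{j=1}^m .
$$

*(i) If $x_d\sim\mathcal N(0,I_d)$, then $d^3\operatorname{Cov}(H_d)\to2\,\mathbf 1\mathbf 1^\top$.*

*(ii) If $x_d$ is uniform on $\sqrt d\,\mathbb S^{d-1}$, then $d^4\operatorname{Cov}(H_d)\to4C$.*

*Under both laws, with $\circ$ the entrywise product,*
$$
d^2\operatorname{Cov}(Y_d)\to2(C\circ C)+4b^2C .
$$
*Convergence is entrywise and in operator norm. For orthonormal centers, the Gaussian IMQ limit has spectrum $(2m,0,\dots,0)$, the spherical IMQ limit is $4I_m$, and both Yat limits are $(2+4b^2)I_m$. The effective rank $(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)$ of the covariance $\Sigma$ then tends to $1$ in the first case and to $m$ in the other three.*

The proof is in Appendix C. It also shows that, with $C_d$ in place of $C$, every entry has error at most $K/\sqrt d$, where $K$ depends only on $b$ and $\varepsilon$.

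## 4 Representation on a Line and Approximation on a Sphere

Let $F_{\mathrm{IMQ},\varepsilon}$ be the span of the sections $h_\varepsilon(\cdot,w)$. Let $F^+_{\mathrm{Yat},\varepsilon}$ be the span of the atoms $g_\varepsilon(\cdot;w,b)$ with $b>0$. In both cases $w$ ranges over $\mathbb R^d$.

**Theorem 2 (Three atoms are sufficient and necessary).** *Let $d\ge1$ and $\varepsilon>0$.*

*(i) For all $w\in\mathbb R^d$ and $\tau>0$,*
$$
g_\varepsilon(\cdot;w,3\tau)-2g_\varepsilon(\cdot;w,2\tau)+g_\varepsilon(\cdot;w,\tau)=2\tau^2h_\varepsilon(\cdot,w). \tag{2}
$$
*Moreover, $F_{\mathrm{IMQ},\varepsilon}\subsetneq F^+_{\mathrm{Yat},\varepsilon}$. At the center $0$ a single atom is enough, because $g_\varepsilon(\cdot;0,b)=b^2h_\varepsilon(\cdot,0)$.*

*(ii) Let $w_0\ne0$. Suppose that*
$$
c_1g_{\varepsilon_1}(\cdot;w_1,b_1)+c_2g_{\varepsilon_2}(\cdot;w_2,b_2)=\lambda h_\varepsilon(\cdot,w_0) \tag{3}
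$$
*for some real $c_i,b_i,\lambda$, centers $w_i\in\mathbb R^d$, and $\varepsilon_i>0$. Then $\lambda=0$.*

Zero coefficients are allowed, so (ii) includes expansions with fewer than two atoms. The statement in [1] is the case $\varepsilon_1=\varepsilon_2=\varepsilon$. Appendix D.1 gives the proof.

**Coefficient budgets.** The last theorem compares the two families on a quadratic target. It places no restriction on the number or positions of the IMQ centers.

**Theorem 3 (Quadratic targets).** *Let $A$ be a PSD $d\times d$ matrix of rank $r$ with top eigenvalue $\lambda_{\max}>0$. Let $R,\varepsilon>0$ and $0<\delta<\lambda_{\max}R^2/4$.*

*(i) Some linear combination of at most $r$ atoms $g_\varepsilon(\cdot;w,0)$ is within $\delta$ of $x^\top Ax$ throughout $[-R,R]^d$.*

*(ii) Let $d\ge5$. If a finite sum $F=\sum_ja_jh_\varepsilon(\cdot,v_j)$ with $\sum_j|a_j|\le\Lambda$ has the same accuracy, then*
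$$
\Lambda\ \ge\ \sup_{0\le t\le1}(\lambda_{\max}R^2t-\delta)_+\bigl(R^2(1-t)+\varepsilon\bigr)
\ \ge\ \Bigl(\frac{\lambda_{\max}R^2}4-\delta\Bigr)\Bigl(\frac{3R^2}4+\varepsilon\Bigr). \tag{4}
$$

Appendix D.2 proves both parts.

## 5 Conclusion and Discussion

The largest savings are in Theorems 1 and 2. The covariance limits need only polynomial moments of the input and the lower bound $\varepsilon$ on the denominator. Three-atom minimality needs only that the square of a nonzero real affine function has no nonreal zero. Both arguments give somewhat more than the original statements.

The saving in Theorem 3 is smaller, because the approximants and the averaging strategy remain those of [1]. For Proposition 1, the gain lies in fewer prerequisites and a common treatment of the two bias regimes.

---

**Appendix guide.** Appendix A states the external facts used and credits earlier ideas. Appendices B, C, and D prove the results of Sections 2, 3, and 4, respectively. These three appendices are independent of one another.

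## A Background and Related Work

### A.1 Definitions and external results

Let $k$ be a continuous PSD kernel on a compact set $\mathcal X$. It is *universal* if $\mathcal H_k$ is uniformly dense in $C(\mathcal X)$. The *mean embedding* of a finite signed Borel measure $\mu$ is $m_\mu=\int k(\cdot,x)\,d\mu(x)$, and $\mathrm{MMD}(\mu,\nu)=\|m_\mu-m_\nu\|$. The reproducing property gives
$$
\langle f,m_\mu\rangle=\int f\,d\mu,\qquad \|m_\mu\|^2=\iint k\,d\mu\,d\mu .
$$
By the Hahn–Banach and Riesz theorems, $k$ is therefore universal exactly when $m_\mu=0$ forces $\mu=0$.

Beyond basic analysis and probability, we use two classical results.

- **Kernel inclusion [4].** If $k,k'$ are PSD, $c>0$, and $c^2k\preceq k'$, then $\mathcal H_k\subseteq\mathcal H_{k'}$ and $\|f\|_{\mathcal H_{k'}}\le c^{-1}\|f\|_{\mathcal H_k}$. This is used only in Proposition 1.
- **Mean-value inequality [5, Theorem 2.1].** If $f\in C^2(\mathbb R^n)$ and $\Delta f\le0$, then the average of $f$ over any sphere is at most its value at the center. This is used only in Theorem 3.

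### A.2 Related work

**Yat kernels.** The unbiased kernel and the second difference in the bias appear in [2]. The statements reproved here are due to [1], apart from the error rate after Theorem 1 and the unequal regularizations in Theorem 2. Our proofs of the constructive parts, Theorems 2(i) and 3(i), condense the arguments of [1, 2]. The later paper [3] develops random features for a larger class of modulated radial kernels. We know of no earlier proofs of Theorems 1, 2(ii), and 3(ii) other than those in [1].

**Universality from power series.** Steinwart [6] derives universality from positive Taylor coefficients, and Micchelli, Xu, and Zhang [7] treat mixtures of Gaussians. Appendix B applies these two ideas directly to the Yat kernel. The Gaussian mixture is also used in [1] to prove that the kernel is PSD.

**Inverse moments.** Expanding a reciprocal about the mean is a standard device. Sung [8] obtains inverse-moment asymptotics from moment inequalities in place of exponential inequalities. For spherical inputs, [1] already uses $L^2$ expansions, relying on a deterministic lower bound of order $d$ for the denominator. Identity (1) makes that bound unnecessary, so Gaussian inputs can be treated in the same way.

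**Poles and linear independence.** Comparing complex singularities is an established method in network identifiability [9, 10], and [1] uses it for $d=1$. The additions here are the choice of line, which needs no genericity condition, and the count that removes the cases.

**Spherical averages.** Averaging a superharmonic IMQ section over a sphere orthogonal to the top eigenvector is the idea of [1]. The exchange of radii is the classical symmetry lemma for the Poisson kernel [11, Chapter 1].

## B What Moments Determine: Proof of Proposition 1

*A sum of squares.* Let $p$ be a univariate polynomial with nonnegative coefficients. For $t>0$, expand over multi-indices $\alpha$:
$$
p(w^\top x)\,e^{2t\,w^\top x}=\sum_\alpha c_\alpha(t)\,w^\alpha x^\alpha,\qquad c_\alpha(t)\ge0 .
$$
Since $h_\varepsilon(x,w)=\int_0^\infty e^{-t\varepsilon}e^{-t\|x-w\|^2}dt$, every compactly supported finite signed measure $\mu$ satisfies
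$$
\iint p(w^\top x)h_\varepsilon(x,w)\,d\mu(x)\,d\mu(w)
=\int_0^\infty e^{-t\varepsilon}\sum_\alpha c_\alpha(t)\Bigl(\int x^\alpha e^{-t\|x\|^2}d\mu\Bigr)^2dt. \tag{5}
$$
Fubini's theorem applies because $p(w^\top x)e^{-t\|x-w\|^2}$ is bounded on the support, uniformly in $t$. For each fixed $t$, the series converges absolutely and uniformly there.

*Part (i).* Take $\mu$ finitely supported. The choice $p(s)=(s+b)^2$ shows that $k$ is PSD. The choices $p(s)=1$ and $p(s)=s^2+2bs$ do the same for $h_\varepsilon$ and $k-b^2h_\varepsilon$. Continuity and symmetry are evident, and kernel inclusion gives the rest.

*Part (ii).* Take $p(s)=(s+b)^2$. Its $s^2$ term makes $c_\alpha(t)>0$ whenever $|\alpha|\ge2$. If $m_\mu=0$, then the integrand on the right of (5) vanishes for some $t>0$. The measure $\|x\|^2e^{-t\|x\|^2}\mu$ then annihilates every polynomial, so it is zero by the Weierstrass theorem. Thus $\mu$ is a multiple of the point mass $\delta_0$. Since $\|m_{\delta_0}\|^2=b^2/\varepsilon$, the mean embedding is injective exactly when $b>0$ or $0\notin\mathcal X$. By Appendix A.1, this is also the criterion for universality.

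Injectivity on finitely supported measures gives positive definite Gram matrices. Finally, the probability measures on $\mathcal X$ form a compact metrizable space under weak convergence. The map $\mu\mapsto m_\mu$ is continuous on this space, because $k$ is continuous and products of weakly convergent measures converge weakly. When injective, it is therefore a homeomorphism onto its image, which is the MMD assertion. ∎

## C What One Identity Controls: Proof of Theorem 1

We drop the subscript $d$ from random variables and centers. Write $X=O(\eta_d)$ if $\|X\|_{L^p}\le K_p\eta_d$ for every $1\le p<\infty$, with $K_p$ depending only on $p,b,\varepsilon$. By Hölder's inequality, such bounds may be multiplied. Put
$$
Z_j=w_j^\top x,\qquad G=\frac{d-\|x\|^2}{\sqrt d},\qquad c_{ij}=w_i^\top w_j .
$$

*Input moments.* Let $\kappa=1$ for Gaussian input and $\kappa=d/(d+2)$ for spherical input. Then
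$$
Z_j=O(1),\qquad G=O(1),\qquad \mathbb E Z_iZ_j=c_{ij},\qquad \mathbb E Z_i^2Z_j^2=\kappa(1+2c_{ij}^2). \tag{6}
$$
For Gaussian input, the claims about the $Z_j$ are the usual normal moments. Also $G=d^{-1/2}\sum_l(1-x_l^2)$ has variance $2$. In the expansion of $\mathbb EG^{2n}$, only products in which every index is repeated survive. There are at most $n^{2n}d^n$ of these, so $G=O(1)$.

For spherical input, $G=0$. The vector $\rho x$ is standard Gaussian if $\rho\ge0$ is independent of $x$ and $d\rho^2\sim\chi_d^2$. Hence each spherical moment of degree $2n$ is the Gaussian moment divided by $\mathbb E\rho^{2n}\ge1$. The values $\mathbb E\rho^2=1$ and $\mathbb E\rho^4=1+2/d$ give (6).

*The reciprocal.* Fix $j$ and set
$$
u=1-\frac{\|x-w_j\|^2+\varepsilon}{d}=\frac G{\sqrt d}+\frac{2Z_j-1-\varepsilon}{d},
\qquad q=\frac1{1-u}=dH_j .
$$
By (6), $u=O(d^{-1/2})$ under both laws, and $u=O(d^{-1})$ on the sphere. Inserting the pointwise bound $q\le d/\varepsilon$ into the right side of (1) gives
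$$
0<q\le1+|u|+du^2/\varepsilon=O(1).
$$
Now insert $q=O(1)$ into (1). The remainder $q-1-u=u^2q$ is then $O(d^{-1})$ under both laws, and $O(d^{-2})$ on the sphere. Therefore
$$
\begin{aligned}
d^{3/2}(H_j-1/d)&=G+O(d^{-1/2}) &&\text{(Gaussian)},\\
d^{2}(H_j-1/d)&=2Z_j-1-\varepsilon+O(d^{-1}) &&\text{(spherical)},\\
dY_j=(Z_j+b)^2q&=(Z_j+b)^2+O(d^{-1/2}) &&\text{(both)}.
\end{aligned}
$$

*Covariances.* All leading terms are $O(1)$. By Cauchy–Schwarz, dropping the remainders changes each covariance by $O(d^{-1/2})$. Moments of odd degree vanish by the symmetry $x\mapsto-x$. Hence the $(i,j)$ covariances of the three leading terms are
$$
2,\qquad 4c_{ij},\qquad \kappa(1+2c_{ij}^2)-1+4b^2c_{ij}.
$$
Since $|\kappa-1|\le2/d$ and $c_{ij}\to C_{ij}$, the entrywise limits and the stated error rate follow. For fixed $m$, the limits also hold in operator norm. The orthonormal case is $C=I_m$, and effective rank is scale-invariant and continuous at nonzero symmetric matrices. ∎

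## D Representation and Approximation: Proofs

### D.1 Proof of Theorem 2

*Part (i).* Multiply the identity $(s+3\tau)^2-2(s+2\tau)^2+(s+\tau)^2=2\tau^2$, with $s=w^\top x$, by $h_\varepsilon(x,w)$. This gives (2) and the inclusion of spans. The inclusion is strict: for $w\ne0$ we have $g_\varepsilon(tw;w,1)\to\|w\|^2$ as $t\to\infty$, whereas every finite IMQ sum tends to zero.

*Part (ii).* Suppose $\lambda\ne0$. Put $e=w_0/\|w_0\|$, $a_i=e^\top w_i$, and $\varepsilon_0=\varepsilon$. On the line $x=te$, equation (3) becomes an identity of rational functions,
$$
\frac{c_1(a_1t+b_1)^2}{Q_1(t)}+\frac{c_2(a_2t+b_2)^2}{Q_2(t)}-\frac{\lambda}{Q_0(t)}=0,
\qquad Q_i(t)=t^2-2a_it+\|w_i\|^2+\varepsilon_i .
$$
Discard any term that is identically zero, and set its coefficient $c_i$ to $0$.

Each $Q_i$ is monic and positive on $\mathbb R$. It therefore has two conjugate nonreal roots, either of which determines it. No remaining numerator has a nonreal zero. Thus every remaining term has a pole, which only a term with the same denominator can cancel. Two different denominators would require four terms, and there are at most three. So every remaining $Q_i$ equals $Q_0$, and in particular its $a_i$ equals $a_0=\|w_0\|\ne0$.

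With $s=a_0t$, the identity now reads
$$
c_1(s+b_1)^2+c_2(s+b_2)^2=\lambda\qquad\text{for all }s\in\mathbb R .
$$
The coefficient of $s^2$ gives $c_1+c_2=0$. Evaluating at $s=-(b_1+b_2)/2$ gives $\lambda=(c_1+c_2)(b_1-b_2)^2/4=0$, a contradiction. ∎

### D.2 Proof of Theorem 3

*Part (i).* Write $A=\sum_{i=1}^r\lambda_ie_ie_i^\top$ with unit vectors $e_i$. As $\alpha\to\infty$,
$$
\sum_{i=1}^r\lambda_i\,g_\varepsilon(x;\alpha e_i,0)
=\sum_{i=1}^r\frac{\lambda_i(e_i^\top x)^2}{\|e_i-x/\alpha\|^2+\varepsilon/\alpha^2}
\longrightarrow x^\top Ax
$$
uniformly on the cube, because the denominators tend uniformly to $1$.

*Part (ii).* Let $e$ be a unit eigenvector for $\lambda_{\max}$. Since $d\ge5$, there is a four-dimensional subspace $E\subseteq e^\perp$. On $E$, the function $f(y)=(\|y\|^2+\varepsilon)^{-1}$ satisfies $\Delta f=-8\varepsilon f^3\le0$.

Fix $t\in[0,1]$ and put $a=R\sqrt{1-t}$. With $\omega$ uniform on the unit sphere of $E$, let $X=R\sqrt t\,e+a\omega$. Then $\|X\|=R$, so $X$ lies in the cube. Also
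$$X^\top AX=\lambda_{\max}R^2t+a^2\omega^\top A\omega\ge\lambda_{\max}R^2t.$$

Given any center $v$, write its orthogonal projection onto $E$ as $\rho\eta$, with $\rho\ge0$ and $\eta\in E$ a unit vector. Projection does not increase distances, and $\|a\omega-\rho\eta\|=\|a\eta-\rho\omega\|$. The mean-value inequality therefore gives
$$
\mathbb E\,h_\varepsilon(X,v)\le\mathbb Ef(a\omega-\rho\eta)=\mathbb Ef(a\eta-\rho\omega)\le f(a\eta)=\frac1{a^2+\varepsilon}.
$$
Consequently,
$$
\lambda_{\max}R^2t-\delta\le\mathbb EF(X)\le\sum_j|a_j|\,\mathbb E\,h_\varepsilon(X,v_j)\le\frac{\Lambda}{R^2(1-t)+\varepsilon}.
$$
Since $\Lambda\ge0$, this proves the first inequality in (4). The second is the choice $t=1/4$. ∎
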